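# Switching counts and prediction complexity of anytime generator coordination in economic dispatch

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper studies the transient of the Laplacian-nonsmooth-gradient dynamics, an anytime algorithm for economic dispatch, when the $n$ generators have linear costs. We ask how often the units reach their limits and whether these events can be predicted. On any strongly connected, weight-balanced digraph, every feasible trajectory reaches an optimizer along fewer than $2^n$ line segments. The number is $O(n^3)$ on undirected paths, but it can be exponential on the complete graph with unit weights. Our main result is that deciding whether a given generator is ever switched on is EXPTIME-complete, even for weighted undirected graphs and identical generator limits. Hence, unconditionally, no polynomial-time algorithm answers this question, although the dispatch problem itself is solved by sorting. Approximating the allocation at a given time, with a tolerance written in binary, is PSPACE-hard and can be done in polynomial space.**

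## I. Introduction

An anytime algorithm for economic dispatch (ED) produces allocations that are feasible at every instant and whose cost decreases with time. The generators can therefore follow it while it runs, and its transient becomes part of the operation of the grid. In particular, a unit whose lower limit is zero starts up or shuts down whenever the trajectory leaves or reaches that limit. An operator would want to know how many such events can occur and whether a given unit will be called upon. We study both questions for the dynamics introduced by Cherukuri and Cortés [1]. We take linear costs, for which an optimizer is found by loading the units in order of cost, so that any difficulty is due to the algorithm alone.

*Literature review:* The dynamics of [1] extends center-free resource allocation [2] to units with capacity limits. Later work addresses initialization [3], convergence rates [4], and nonideal communication, see the survey [5]. We are not aware of any bound on its number of saturation events, or of any study of its prediction.

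On undirected graphs with linear costs, the dynamics is a gradient flow of a linear program. Polyhedral gradient flows consist of finitely many segments [6] and can be solved exactly [7]. On digraphs this gradient structure is not available. Exponentially long paths are known for the simplex method [8], for gravitational descent on general polyhedra [9], and for regularization paths [10]. The related projection curve has only linearly many breakpoints on a cube or a simplex [11]. Our feasible set is a box cut by one hyperplane.

The closest results on prediction are those of Fearnley and Savani [12], following Disser and Skutella [13]. They show that deciding whether Dantzig's simplex rule ever brings a given variable into the basis is PSPACE-complete. Online gradient descent can also perform polynomial-space computations [14]. For reflected dynamics with general reflection matrices, stability from a given state is undecidable [15]. In contrast, our dynamics is nonexpansive and always terminates.

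We borrow several ideas. A clock that drives alternating copies of a circuit appears in [12], and a clocked simulation by a symmetric continuous-time network appears in the work of Šíma and Orponen on Hopfield nets [16]. Kawamura [17] evaluates quantified formulas with layered differential equations of decreasing amplitude. We also use the neural simulation of Turing machines of [18], Gremban's doubling of a signed matrix [19], and the Sturm principle that diffusion on a line creates no sign changes [20].

*Statement of contributions:* All results concern linear costs and a fixed graph, unless stated otherwise. Our first contribution shows that, on any strongly connected, weight-balanced digraph, the set of moving units never repeats. This rules out an accumulation of switching times and gives at most $2^n-n-1$ segments. Our second contribution concerns the topology. An undirected path admits at most $(n+2)^3/2$ segments. On the complete graph with unit weights, one generator can be driven from full output to zero $2^{\lfloor (n-6)/16\rfloor}$ times. Our third and main contribution determines the complexity of prediction. It is EXPTIME-complete to decide whether a unit is ever on, is on at a given time, or is on in the limit. Hardness holds for weighted undirected graphs with all limits equal to $[0,1]$. Unlike PSPACE-hardness, this excludes polynomial-time algorithms without any unproved assumption. We also show that approximate prediction is complete for polynomial space.

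*Organization:* Section II collects preliminaries and Section III states the problem. Sections IV and V give upper and lower bounds on the number of segments. Section VI treats prediction. Section VII contains an example and Section VIII our conclusions.

## II. Preliminaries

We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms and their induced matrix norms, and $\mathbf 1$ for the vector of ones. The operation $[u]^+=\max\{0,u\}$ acts entrywise. The normal cone of a convex set $B$ at $x$ is $N_B(x)$. A square matrix $M$ is *dominant* if $M_{jj}\ge\sum_{i\ne j}|M_{ij}|$ for all $j$, and *strictly dominant* if all these inequalities are strict. Relations involving time derivatives hold almost everywhere.

### A. Graph theory

A digraph with weights $a_{ij}\ge0$ has Laplacian $(\mathsf Lp)_i=\sum_j a_{ij}(p_i-p_j)$. It is *weight-balanced* if $\mathbf 1^\top\mathsf L=0$, in which case $\mathsf L$ is dominant. If it is also strongly connected, then $p^\top\mathsf Lp\ge0$, with equality only for constant vectors $p$.

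### B. Monotone differential inclusions

The next estimate is the finite-dimensional form of a classical property of nonlinear diffusion, cf. [21].

**Lemma 2.1:** *(Contraction):* Let $\Phi(x)=\Phi_1(x_1)\times\dots\times\Phi_n(x_n)$, with each $\Phi_i:\mathbb R\rightrightarrows\mathbb R$ monotone, and let $M$ be dominant. If $\dot x\in-M\Phi(x)$ and $\dot y\in-M\Phi(y)+g(t)$, then
$$\|x(t)-y(t)\|_1\le\|x(0)-y(0)\|_1+\int_0^t\|g\|_1 .$$

*Proof:* Let $p\in\Phi(x)$ and $q\in\Phi(y)$. By monotonicity, some $s\in\{\pm1\}^n$ satisfies $s_i(x_i-y_i)=|x_i-y_i|$ and $s_i(p_i-q_i)=|p_i-q_i|$ for all $i$. Then
$$s^\top M(p-q)\ge\sum_j\Big(M_{jj}-\sum_{i\ne j}|M_{ij}|\Big)|p_j-q_j|\ge0. \tag{1}$$
An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence $\frac{d}{dt}\|x-y\|_1=s^\top(\dot x-\dot y)\le\|g\|_1$. ■

We use two further facts. First, let $M$ be symmetric positive definite and let $\varphi$ be proper, convex, and lower semicontinuous. Then $\dot y\in-M\partial\varphi(y)$ has a Lipschitz solution on $[0,\infty)$ from every point where $\partial\varphi$ is nonempty [22, Theorem 3.1]. Second, suppose the resolvents $R_h=(I+h\mathcal A)^{-1}$, $h>0$, of a set-valued map $\mathcal A$ on $\mathbb R^n$ are everywhere defined and nonexpansive for $\|\cdot\|_1$. Then every Lipschitz solution of $\dot x\in-\mathcal A(x)$ satisfies [21, Theorems I and II]
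$$\|x(T)-(R_{T/K})^Kx(0)\|_1\le 2T\|a\|_1/\sqrt K\quad\text{for all } a\in\mathcal A(x(0)). \tag{2}$$

### C. Computational complexity

Rational numbers are written in binary. We use that $\mathrm P\ne\mathrm{EXPTIME}$ and that evaluating quantified 3-CNF formulas is PSPACE-complete [23]. Let $\operatorname{sat}(u)=[u]^+-[u-1]^+$.

**Theorem 2.2:** *(Siegelmann and Sontag [18]):* For each Turing machine there are a rational matrix $A_0$, a rational vector $b_0$, a polynomial $\pi$, and a polynomial-time encoding of inputs $\omega$ as rational vectors $x^0$ with entries in $[0,1]$, such that the orbit $x^{k+1}=\operatorname{sat}(A_0x^k+b_0)$ has the following property. If the machine halts on $\omega$ in $\tau$ steps, then $x_1^k=1$ for some $k\le\pi(\tau+|\omega|)$. If it does not halt, then $x^k_1=0$ for all $k$.

**Lemma 2.3:** *(A homogeneous iteration):* Consider $\xi^{k+1}=[A\xi^k]^+$, where $A$ is an integer matrix with nonnegative first row and $\xi^0\in[0,1]^d$ is rational. Given $A$, $\xi^0$, and an integer $m$ in unary, it is EXPTIME-hard to distinguish between

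(yes) $\xi_1^k>0$ for all $k\ge2^m$, and

(no) $\xi_1^k=0$ for all $k\ge0$.

*Proof:* Given a language in EXPTIME, apply Theorem 2.2 to a machine that halts in exponential time on its members and loops otherwise. Start from $(\zeta,e,u,w)=(0,1,x^0,0)$ and update simultaneously
$$\zeta\leftarrow[\zeta+u_1]^+,\quad e\leftarrow[e]^+,\quad u\leftarrow[A_0(u-w)+b_0e]^+,\quad w\leftarrow[A_0(u-w)+(b_0-\mathbf 1)e]^+ .$$
Then $u^k-w^k=x^k$, and $u_1^k>0$ if and only if $x_1^k>0$. So the first coordinate $\zeta$ behaves as required, with $m$ polynomial in $|\omega|$. Clearing denominators in the matrix multiplies each iterate by a positive number. ■

## III. Problem statement

Consider $n\ge2$ units that communicate over a strongly connected, weight-balanced digraph. Unit $i$ has cost $c_iP_i$ and limits $P_i^m<P_i^M$. With $B=\prod_i[P_i^m,P_i^M]$ and load $P_l$, the ED problem is to minimize $c^\top P$ over $\mathcal F=\{P\in B\mid\mathbf 1^\top P=P_l\}$. The Laplacian-nonsmooth-gradient dynamics of [1] is
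$$\dot P\in-\mathsf L\partial f^\epsilon(P),\qquad f^\epsilon(P)=c^\top P+\frac1\epsilon\sum_i\big([P_i-P_i^M]^++[P_i^m-P_i]^+\big). \tag{3}$$
We assume $1/\epsilon\ge\max_ic_i-\min_ic_i$, which is implied by the condition on $\epsilon$ in [1]. Adding a constant to all the $c_i$ does not change (3), so negative costs below are only a convenience.

**Lemma 3.1:** *(Well-posedness):* From each $P(0)\in\mathcal F$, (3) has a unique solution. It stays in $\mathcal F$ and is also the unique solution of
$$\dot P=-\mathsf Lp,\qquad p\in c+N_B(P). \tag{4}$$

*Proof:* Solutions exist because the right-hand side of (3) is bounded and upper semicontinuous, with nonempty, compact, convex values. They conserve $\mathbf 1^\top P$. Lemma 2.1 gives uniqueness for both (3) and (4). Since $(\max_i c_i)\mathbf 1\in\partial f^\epsilon(P^M)$, the point $P^M$ is an equilibrium. Therefore
$$\|P^M-P(t)\|_1\le\|P^M-P(0)\|_1=\mathbf 1^\top(P^M-P(t)),$$
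which forces $P(t)\le P^M$. Likewise $P(t)\ge P^m$. Finally, $\partial f^\epsilon\subset c+N_B$ on $B$. ■

We call this solution the *trajectory* and $p$ a *price vector*. The condition in (4) says that $p_i\ge c_i$ if $P_i>P_i^m$, and $p_i\le c_i$ if $P_i<P_i^M$. Unit $i$ is *on* when $P_i>P_i^m$.

An *instance* consists of rational weights, costs, limits, and an initial allocation. Besides counting the changes of direction of the trajectory, we consider the following problems.

- STARTUP: is a given unit on at some time?
- INTERRUPT: is a given unit on at a given rational time $T$?
- LIMIT: is a given unit on in the limiting allocation?
- APPROXIMATE: given rational $T,\delta>0$, compute $P(T)$ with error at most $\delta$ in $\|\cdot\|_1$.

## IV. Upper bounds on the number of segments

Here we show that trajectories are polygonal, and we bound their number of segments on general digraphs and on paths.

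### A. Weight-balanced digraphs

A vector $p\in c+N_B(P)$ is *adapted* to $P$ if $v=-\mathsf Lp$ satisfies $P+tv\in B$ for small $t>0$, and $p_i=c_i$ whenever $v_i\ne0$. Units with $v_i\neq0$ are *moving*.

**Lemma 4.1:** *(Trajectories start along a line):* Every $P\in\mathcal F$ has an adapted price vector. The trajectory from $P$ equals $P+tv$ until a moving unit reaches a limit.

*Proof:* For small $x$, we have $f^\epsilon(P+x)=f^\epsilon(P)+g(x)$, with $g$ separable, convex, and positively homogeneous. The inclusion $\dot x\in-\mathsf L\partial g(x)$, $x(0)=0$, has a unique solution. For each $\alpha>0$, $x(\alpha t)/\alpha$ is also a solution, so $x(t)=tv$ for some $v$. Thus the trajectory is $P+tv$ for small $t$. Choose a price vector $p$ with $v=-\mathsf Lp$ at a small time $t>0$. The moving units are then strictly within their limits, so $p$ is adapted to $P$. Any adapted vector satisfies (4) along the whole segment. ■

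Starting from $t_0=0$, Lemma 4.1 defines successive segments $[t_k,t_{k+1}]$, with adapted prices $p^k$, velocities $v^k\neq0$, and sets $J^k$ of moving units. The construction stops when the velocity is zero. We have $v^{k+1}\ne v^k$, because a unit that has reached a limit cannot continue. Moreover,
$$(p_i^{k+1}-p_i^k)\,v_i^{k+1}\ge0\quad\text{for all } i. \tag{5}$$
Indeed, if $v_i^{k+1}<0$, then $P_i(t_{k+1})>P_i^m$, and so $p_i^k\ge c_i=p_i^{k+1}$. The other sign is symmetric.

The set $J^k$ determines $p^k$ through
$$p_i=c_i\ \ (i\in J^k),\qquad(\mathsf Lp)_i=0\ \ (i\notin J^k). \tag{6}$$
To see this, note that the difference $u$ of two solutions satisfies $u^\top\mathsf Lu=0$ and vanishes on $J^k$.

**Theorem 4.2:** *(The moving set never repeats):* The sets $J^k$ are pairwise distinct. Consequently, the trajectory reaches a solution of the ED problem after at most $2^n-n-1$ segments.

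*Proof:* Suppose $J^k=J^l$ with $k<l$, so that $p^k=p^l$. Let $\overline p$ and $\underline p$ be the entrywise maximum and minimum of $p^k,\dots,p^l$, and let $u=\overline p-\underline p\ge0$.

We first show that $u$ is constant. Suppose $u_i>0$. Since $p^k=p^l$, there is $j\in\{k,\dots,l-1\}$ with $p_i^j<p_i^{j+1}=\overline p_i$. By (5), $(\mathsf L\overline p)_i\le(\mathsf Lp^{j+1})_i\le0$. In the same way $(\mathsf L\underline p)_i\ge0$, so $(\mathsf Lu)_i\le0$. If $u_i=0$, this inequality follows from $u\ge0$. As $\mathbf 1^\top\mathsf Lu=0$, we get $\mathsf Lu=0$.

Next we show that $u$ has a zero entry. Each $p^j$ is nonconstant, so by strong connectivity it attains its maximum at some $i$ with $v_i^j<0$. Then (5) shows that $\max_ip_i^j$ is nonincreasing in $j$. It therefore has the same value $\mu$ for all $k\le j\le l$. Pick $i$ with $p_i^l=\mu$ and $v_i^l<0$. Then $c_i=\mu$ and $P_i(t_l)>P_i^m$. If $P_i(t_{j+1})>P_i^m$ for some $k\le j<l$, then $p_i^j\ge c_i$, so $p_i^j=\mu$ and $v_i^j\le0$. Hence $P_i(t_j)>P_i^m$ as well. Backward induction gives $u_i=0$.

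Thus $u=0$, which contradicts $v^{k+1}\ne v^k$. Each $J^k$ has at least two elements because $\mathbf 1^\top v^k=0$, and this gives the count. At the final point, $c+N_B(P)$ contains a constant vector, which is the optimality condition. ■

**Remark 4.3:** *(Exact simulation):* An adapted price vector with nonzero velocity, if there is one, is found by solving (6) for every nonempty set of units. Once the moving set and the unit that ends the segment are known, the update of $(t_k,P(t_k))$ is an affine map with rational coefficients of polynomial size. Each segment thus adds polynomially many bits. By Theorem 4.2, STARTUP, INTERRUPT, and LIMIT belong to EXPTIME. •

### B. Undirected paths

**Theorem 4.4:** *(Polynomial bound on paths):* On an undirected path with arbitrary positive weights, a trajectory has at most $(n+2)^3/2$ segments. On such graphs, the four problems of Section III are solvable in polynomial time.

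*Proof:* Place the units at points $r_i\in\mathbb R$ with $r_{i+1}-r_i=1/a_{i,i+1}$. Let $\phi^k$ interpolate the points $(r_i,p_i^k)$ linearly and be constant on each side of $[r_1,r_n]$. Its slope jumps by $v_i^k$ at $r_i$. Its corners are therefore the points $(r_i,c_i)$ with $i\in J^k$.

Consider a line $\ell(r)=\alpha r+\beta$ with $\alpha\ne0$ that avoids all the points $(r_i,c_i)$. Let $Z^k(\alpha,\beta)\in\{1,\dots,n+1\}$ be the number of zeros of $\phi^k-\ell$, each of which is a sign change. This number is constant on each cell of the arrangement formed in the $(\alpha,\beta)$-plane by the $n+1$ lines $\alpha=0$ and $\alpha r_i+\beta=c_i$. There are at most $1+\binom{n+2}2$ cells.

We claim that $Z^{k+1}\le Z^k$. If $\phi^{k+1}-\ell$ is positive between two consecutive zeros, its maximum there is attained at a corner with $v_i^{k+1}<0$. By (5), $\phi^k-\ell$ is also positive at $r_i$. Negative intervals are symmetric, and the signs at $\pm\infty$ depend only on $\alpha$. This proves the claim.

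For $\alpha>0$, the function $\phi^k(r)-\alpha r$ crosses the level $\beta$ upward exactly $(Z^k-1)/2$ times. Hence $\int(Z^k-1)\,d\beta=2\int[(\phi^k)'-\alpha]^+dr$. Combining this with its analogue for $\alpha<0$ gives
$$\iint(Z^k-1)\,d\beta\,d\alpha=\int\big((\phi^k)'\big)^2dr=(p^k)^\top\mathsf Lp^k .$$
With $d=p^k-p^{k+1}$, the right-hand side drops from one segment to the next by $d^\top\mathsf Ld-2d^\top v^{k+1}$. This is positive by (5) and $\mathsf Ld\neq0$. So $Z^{k+1}<Z^k$ on some cell. Summing over cells, the number of segments is at most $(n+1)\big(1+\binom{n+2}2\big)\le(n+2)^3/2$.

Finally, an adapted $p$ satisfies $(q-p)^\top\mathsf Lp\ge0$ for all $q\in c+N_B(P)$. It therefore minimizes $q^\top\mathsf Lq$ over this set, and all minimizers give the same velocity. Convex quadratic programs are solvable exactly in polynomial time [24], so the simulation of Remark 4.3 can be carried out in polynomial time. ■

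## V. Exponentially many shutdowns on the complete graph

Here we show that all-to-all communication admits no polynomial bound. On the complete graph with unit weights, after rescaling time by $n$, (4) reads $\dot P_i=\mu-p_i$, where $\mu$ is the mean price. This is Euclidean steepest descent on $\mathcal F$.

A *fleet* $\Sigma$ is a set of units with costs $c_i$ and limits $[0,h_i]$. Suppose it is joined by $k\ge1$ *free* units, meaning units that never reach a limit, whose costs sum to $\theta$. Its state $x$ then obeys
$$\dot x_i=\mu-p_i,\qquad p_i\in c_i+N_{[0,h_i]}(x_i),\qquad k\mu+\sum_{i\in\Sigma}\dot x_i=\theta. \tag{7}$$
Solutions exist on any bounded interval, by Lemma 3.1 with wide limits for the free units. If $J\subset\Sigma$ is the moving set, then
$$\mu=\frac{\theta+\sum_{i\in J}c_i}{k+|J|}. \tag{8}$$
We call (7) with $\theta=0$ the *$k$-flow*. It reads $\dot x=-\big(I-\mathbf 1\mathbf 1^\top/(k+|\Sigma|)\big)p$, so it is nonexpansive by Lemma 2.1. For $s\ge\frac12\max_ih_i$, the *$s$-loaded state* is $x_i=[h_i-s]^+$.

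A *program* for $(\Sigma,k)$ is a finite list of instructions of two kinds, applied from $x=0$ and beginning with a wait.

- A *kick* $\sigma\neq 0$ adds $\sigma$ to every $x_i$ and clips the result to $[0,h_i]$.
- A *wait* $T>0$ runs the $(k+2\rho)$-flow for time $T$, where $\rho$ is the number of kicks later in the list.

**Lemma 5.1:** *(Two units implement a kick):* Given a program and $\delta>0$, one can add two units per kick to obtain a fleet whose $k$-flow, from a suitable loaded state, spends one time interval on each instruction, as follows. During a wait, $\Sigma$ follows the prescribed flow for the prescribed time. During a kick $\sigma$, $\int\mu=\sigma$. After each instruction, the state of $\Sigma$ is within $\delta$ of that of the program.

*Proof:* For each kick add a pair of units with costs $\pm\Lambda$, where $\Lambda$ is large. We build the trajectory first and fix the limits afterwards. Each new unit is free until a stopping time of our choice and is at rest thereafter. A free pair adds $2$ to $k$ and nothing to $\theta$, which gives the waits.

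For a kick $\sigma>0$, stop the unit of cost $-\Lambda$, and stop its partner once $\int\mu$ has grown by $\sigma$. In between, (8) holds with $\theta=\Lambda$ and denominator at least $2$. So $\Lambda/C\le\mu<\Lambda$, with $C$ independent of $\Lambda$. The interval has length $O(1/\Lambda)$, and each unit of $\Sigma$ rises at rate $\mu-c_i$ until it is full. This performs the kick with error $O(1/\Lambda)$. Negative kicks are symmetric. Kicks and waits are nonexpansive, so the total error is $O(1/\Lambda)$.

Since $|\mu|<\Lambda$ throughout, each new unit moves monotonically by some amount $\beta_i>0$. Take $s'$ larger than all the $\beta_i$ and all the limits in $\Sigma$. Set $h_i=\beta_i$ for the rising units and $h_i=s'+\beta_i$ for the falling ones. In the $s'$-loaded state, $\Sigma$ is at $0$ and each new unit is at distance $\beta_i$ from the limit it approaches. It reaches that limit at its stopping time. The price $p_i=\mu$ is admissible from then on, again because $|\mu|<\Lambda$. ■

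**Theorem 5.2:** *(Exponential lower bound):* For every $n\ge6$ there are linear costs, limits, and a feasible initial allocation such that, on the complete graph with unit weights, one unit travels from its upper limit to its lower limit at least $2^{\lfloor(n-6)/16\rfloor}$ times.

*Proof:* Let $\ell(t)=\int_0^t(p_1-c_1)$. A *peak* is a triple $t<t'<t''$ with $\ell(t')>\max\{\ell(t),\ell(t'')\}$. It forces unit 1 to be full at some time in $(t,t')$ and empty at some time in $(t',t'')$. We count peaks in disjoint time intervals. Along a $k$-flow, with $\Delta x=x(t)-x(0)$,
$$\ell(t)=-c_1t-\Delta x_1-\tfrac1k\mathbf 1^\top\Delta x .$$
By nonexpansiveness, any finite collection of peaks survives a small change of the initial state. The allowed change depends only on the margins in the inequalities that define the peaks.

We prove the following by induction on $m$: for every $k\ge1$, some fleet of $16m+5$ units has $2^m$ peaks along its $k$-flow from a loaded state. The theorem follows by taking $m=\lfloor(n-6)/16\rfloor$ and adding $k=n-16m-5$ units with zero cost and wide limits.

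For $m=0$, take one unit with $c_1=0$ and $h_1=1$. Apply Lemma 5.1 to the program "wait 1, kick 2, kick $-2$". A kick changes $\ell$ by $\sigma-\Delta x_1$, so there is a peak.

For the inductive step, let $\Sigma$ be a fleet whose $(k+6)$-flow from the $s$-loaded state has $2^m$ peaks before time $T$. Add six *ballast* units with upper limit $H=4s+4\Theta T$, three of cost $\Theta$ and three of cost $-\Theta$. Here $\Theta\ge\max_{i\in\Sigma}|c_i|$ is large. By (8), $|\mu|\le\Theta\big(1-1/(|\Sigma|+7)\big)$ during any wait. So the expensive ballast falls until it is empty and the cheap ballast rises until it is full, at speeds between $\Theta/(|\Sigma|+7)$ and $2\Theta$. Take $T_0$ long enough for the ballast to come to rest, and consider the program

> wait $T_0$, kick $2s$, kick $-s$, wait $T+1$, kick $-H$, kick $H/2$, kick $-s$, wait $T$.

The second wait is a $(k+6)$-flow. It begins with $\Sigma$ in its $s$-loaded state and each ballast unit at distance $s$ from rest. Until the first ballast unit stops, their costs cancel in (8), so $|\mu|\le\max_{i\in\Sigma}|c_i|$. This takes time $O(1/\Theta)$. Meanwhile $\Sigma$ moves by $O(1/\Theta)$, and the distances covered by the ballast units differ by $O(1/\Theta)$. The state is then within $O(1/\Theta)$ of the one in which $\Sigma$ is loaded and the ballast is at rest. From the latter state, $\Sigma$ follows its own $(k+6)$-flow. For large $\Theta$, this wait therefore contains $2^m$ peaks.

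The last wait is a $k$-flow. It begins with $\Sigma$ loaded and all the ballast at $H/2-s$. The ballast stays free for time $T$ and its costs cancel. So $\Sigma$ again follows its $(k+6)$-flow, giving $2^m$ more peaks.

Lemma 5.1 with small $\delta$ now yields a fleet with $2^{m+1}$ peaks and $6+10$ more units than $\Sigma$. ■

## VI. Complexity of prediction

Here we prove the main result.

**Theorem 6.1:** *(Exact prediction):* With linear costs, STARTUP, INTERRUPT, and LIMIT are EXPTIME-complete. Hardness holds for connected, weighted, undirected graphs in which every unit has limits $[0,1]$. In particular, none of these problems has a polynomial-time algorithm.

### A. Rationale and informal description

Each segment can lengthen the binary description of the allocation. After exponentially many segments, the output of one generator can therefore store an exponentially long tape. The reduction has three parts.

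(i) A clock with $O(m)$ units produces $3\cdot2^m$ consecutive phases.

(ii) In each phase, one bank of units is drained into the next. The lower limits of the receiving bank turn this transfer into the map $\xi\mapsto[A\xi]^+$.

(iii) The whole system is placed on an undirected graph.

The difficulty is in (iii). On an undirected graph the data disturb the clock, while the computation tolerates no error. We design the transfer so that its result is exactly independent of these disturbances.

### B. Realization on undirected graphs

A *reflected system* in $\mathbb R^N$ is
$$\dot y=\theta+M\lambda,\qquad y\ge0,\quad\lambda\ge0,\quad\lambda^\top y=0. \tag{9}$$
We call $y_i$ a *gate* and $\lambda_i$ its *regulator*. If $M$ is invertible and $b=M^{-1}\theta$, then (9) reads $\dot y\in-M\big({-b}+N_{\mathbb R^N_{\ge0}}(y)\big)$, which is of the form treated in Section II-B.

**Proposition 6.2:** *(Realization):* Let $M$, $\theta$, and $y(0)$ be rational. Let $M$ be block lower triangular with symmetric, strictly dominant diagonal blocks. Suppose (9) has a solution with $\int_0^\infty\|\dot y\|_1\le R$. From these data and rational $R,\delta>0$, one can compute in polynomial time rational numbers $s_i>0$ and an instance on a connected undirected graph with $2N+1$ units, all with limits $[0,1]$, such that the following holds. The trajectory has $P_i=s_i\tilde y_i$ for $1\le i\le N$, where $\tilde y(0)=y(0)$ and, for some $\tilde\lambda\ge0$ with $\tilde\lambda^\top\tilde y=0$,

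(i) $\|\tilde y(t)-y(t)\|_1\le\delta$ and $\big\|\int_0^t(\tilde\lambda-\lambda)\big\|_1\le\delta$ for all $t\geq0$;

(ii) $(\tilde y,\tilde\lambda)$ satisfies the differential equations of the last block of (9) exactly.

*Proof:* Let $\beta(i)\ge1$ be the index of the block containing $i$, and let $S_\eta=\operatorname{diag}(\eta^{\beta(i)})$. Conjugation by $S_\eta$ multiplies $M_{ij}$ by $\eta^{\beta(i)-\beta(j)}$. Fix $D=S_{\eta_0}$ with $\eta_0$ so small that $DMD^{-1}$ is strictly dominant. For a much smaller $\eta$, write $S=S_\eta$. Let $\hat M$ be the symmetric matrix with the same lower triangle as $SMS^{-1}$. It is strictly dominant, hence positive definite. Moreover, $S^{-1}\hat MS=M+E$, where
$$E_{ji}=\eta^{2(\beta(i)-\beta(j))}M_{ij}\quad\text{if }\beta(i)>\beta(j),$$
and the other entries of $E$ vanish.

Let $\hat b=Sb$. By Section II-B, the reflected system $\dot{\hat y}=\hat M(\hat b+\hat\lambda)$ has a solution from $Sy(0)$. Put $\tilde y=S^{-1}\hat y$ and $\tilde\lambda=S^{-1}\hat\lambda$. Then
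$$\dot{\tilde y}=(M+E)(b+\tilde\lambda),\qquad\dot y=(M+E)(b+\lambda)-EM^{-1}\dot y .$$
The rows of $E$ in the last block vanish, which gives (ii). For small $\eta$, the matrix $D(M+E)D^{-1}$ is dominant. Lemma 2.1, applied to $D\tilde y$ and $Dy$, yields
$$\|D(\tilde y(t)-y(t))\|_1\le\|DEM^{-1}\|_1R .$$
Also,
$$\int_0^t(\tilde\lambda-\lambda)=(M+E)^{-1}(\tilde y(t)-y(0))-M^{-1}(y(t)-y(0)).$$
Both quantities in (i) are thus $O(\eta^2)$, uniformly in $t$. The constants involved are $R$, $\|y(0)\|_1$, norms of $M^{\pm1}$ and $D^{\pm1}$, and reciprocals of dominance margins. All are at most exponential in a polynomial of the input size. So some $\eta$ with polynomially many bits gives (i), together with $\hat y(t)\le\mathbf 1$ for all $t$.

It remains to remove the signs of $\hat M$, following [19]. Take units $1,\dots,N$, their mirrors $1',\dots,N'$, and a unit $0$. For $i\ne j$, define the undirected weights
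$$a_{ij}=a_{i'j'}=[-\hat M_{ij}]^+,\qquad a_{ij'}=[\hat M_{ij}]^+,\qquad a_{i0}=a_{i'0}=\hat M_{ii}-\sum_{l\ne i}|\hat M_{il}|>0 .$$
Let $c_i=-\hat b_i$, $c_{i'}=\hat b_i$, and $c_0=0$. Consider
$$P_i=\hat y_i,\quad P_{i'}=1-\hat y_i,\quad P_0=\tfrac12,\qquad p_i=-p_{i'}=-(\hat b_i+\hat\lambda_i),\quad p_0=0 .$$
Then $p\in c+N_B(P)$, $(\mathsf Lp)_0=0$, and $(\mathsf Lp)_i=-(\mathsf Lp)_{i'}=\sum_j\hat M_{ij}p_j$. So $P$ solves (4). By Lemma 3.1 it is the trajectory, and we take $s_i=\eta^{\beta(i)}$. ■

### C. The clock

If a gate satisfies $\dot y_i=g_i+\lambda_i$, we call $g_i$ its *input*. Almost everywhere,
$$\dot y_i=g_i\ \text{ where }y_i>0,\qquad\dot y_i=0\ge g_i\ \text{ where }y_i=0. \tag{10}$$
In particular $|\dot y_i|\le|g_i|$. We will repeatedly use the following consequence of (10).

(R) If a gate starts an interval at zero, and its input is first nonnegative and then nonpositive, then it ends the interval at $[\int g_i]^+$.

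A *cascade* is a reflected system in which $M$ is lower triangular with unit diagonal. We build cascades one gate at a time. A function is *available* if it is a rational linear combination of the constant $1$ and the regulators built so far. Any available function can be the input of a new gate, whose regulator and derivative then become available.

Fix $T=2^{m+2}$. For $r\in\{0,1,2,3\}$, let $\chi_r^h$ be the indicator of $\{t\in[0,T)\mid\lfloor t/h\rfloor\equiv r\bmod4\}$.

**Lemma 6.3:** *(Clock):* A cascade with $2m+4$ gates and data of $O(m)$ bits each makes $\chi_r^h$ available for all $r$ and all $h\in\{1,2,4,\dots,2^m\}$. Its gates have speed at most $2$ and are constant after time $T$.

*Proof:* Two gates with input $-1$ and initial values $T/2$ and $T$ have as regulators the indicators of $t>T/2$ and $t>T$. So the indicators $e$ and $o$ of the even and odd slots of length $2h$ in $[0,T)$ are available for $h=2^m$.

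Given $e$ and $o$, add a gate with input $e-2o$ and initial value $0$. It rises to $2h$ in each even slot and empties halfway through the next slot, so its regulator is $2\chi_3^h$. Likewise, a gate with input $o-2e$ and initial value $2h$ has regulator $2\chi_1^h$. Then $\chi_0^h=e-\chi_1^h$ and $\chi_2^h=o-\chi_3^h$ are available. The functions $\chi_0^h+\chi_2^h$ and $\chi_1^h+\chi_3^h$ serve as $e$ and $o$ for $h/2$. ■

### D. Proof of Theorem 6.1

Membership in EXPTIME is Remark 4.3. For hardness, let $(A,\xi^0,m)$ be as in Lemma 2.3.

*Phases.* Extend the clock by gates $w_0,w_1,w_2$, where $w_r$ has input $\sum_{l=0}^3\chi_l^1-7\chi_r^1$, initial value $3-r$, and regulator $\nu_r$. For $0\le k<2^m$, the gate $w_r$ equals $3$ at time $4k+r$. It empties in half a time unit, rests at zero for half a time unit with $\nu_r=6$, and then rises at rate $1$. Define *phase* $3k+r$ as the interval $(4k+r+\frac14,\,4k+r+\frac54)$, and say that it has *type* $r$. The phases are disjoint and contained in $[0,T]$. Outside the phases of type $r$ we have $w_r\ge\frac14$, and over each of them $\int\nu_r=3$.

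*Data block.* The last block $z$ consists of three banks $(U_r,V_r)\in\mathbb R^d\times\mathbb R^d$, with $r$ taken modulo $3$. Initially $U_0=V_0=\xi^0$, and the other banks are zero. Let
$$\alpha=1+\sum_{a,b}|A_{ab}|,\qquad\gamma=\frac1{24\alpha^2}.$$
Define a symmetric matrix $G$ as follows. For each $r$, the rows of $U_{r+1}$ and those of $V_{r+1}$ both contain $-\gamma[A]^+$ in the columns of $U_r$ and $\gamma[-A]^+$ in the columns of $V_r$. The transposed blocks are fixed by symmetry, and entries within a bank are zero. Then $\|G\|_\infty\le3\alpha\gamma=1/(8\alpha)$.

Let $\kappa_r$ be the vector with entries $2\alpha$ on $U_r$ and $U_{r-1}$, entries $1$ on $V_r$ and $V_{r-1}$, and entries $0$ on bank $r+1$. The equations of the block are
$$\dot z=G\dot z-\sum_r\nu_r\kappa_r+\lambda_z. \tag{11}$$
Solving for $\dot z$ puts them in the form (9), with diagonal block $(I-G)^{-1}$. This matrix is symmetric, and it is strictly dominant because $\|(I-G)^{-1}-I\|_\infty\le1/7$.

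Let $\nu=\sum_r\nu_r$. By (10), any solution satisfies $\|\dot z\|_\infty\le\frac18\|\dot z\|_\infty+2\alpha\nu$. Hence
$$\|\dot z\|_\infty\le4\alpha\nu,\qquad\|G\dot z\|_\infty\le\nu/2. \tag{12}$$
A solution exists by Section II-B, since the $\nu_r$ are piecewise constant. Since $\nu\le6$ and $\nu$ vanishes after time $T$, (12) gives a length bound $R$ for the whole system that has polynomially many bits.

*Passing to generators.* Apply Proposition 6.2 with $\delta=1/8$. From now on, $z$, $w_r$, and $\nu_r$ denote the realized quantities. By (ii), the relations (11) and (12) hold exactly. By (i), $w_r>0$ outside the phases of type $r$, so $\nu_r$ vanishes there. Also by (i), $\int\nu_r\ge3-\frac14>2$ over each phase of type $r$. We use no other property of the $\nu_r$. By (12), $z$ is constant outside the phases.

*Exact transfer.* We claim that, after $j$ phases,
$$U_r=V_r=\gamma^j\xi^j\ \text{ for } r\equiv j \bmod 3,\quad\text{and the other banks are zero}. \tag{13}$$
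This holds for $j=0$. Assume it for $j$, and note that $\|\gamma^j\xi^j\|_\infty\le(\gamma\alpha)^j\le1$. During phase $j$ we have $\nu=\nu_r$. By (12), all inputs in banks $r$ and $r-1$ are at most $-\nu/2$. So bank $r-1$ stays at zero, while bank $r$ decreases and is empty by the end of the phase. Moreover,
$$|\dot V_{r,b}|\le\tfrac32\nu,\qquad|\dot U_{r,b}|\ge(2\alpha-\tfrac12)\nu\ \text{ while }U_{r,b}>0 .$$
Since bank $r+2=r-1$ does not move, entry $a$ of $U_{r+1}$ and entry $a$ of $V_{r+1}$ both have input
$$g_a=\gamma\sum_b\Big([A_{ab}]^+|\dot U_{r,b}|-[-A_{ab}]^+|\dot V_{r,b}|\Big).$$
Its integral over the phase is $\gamma^{j+1}(A\xi^j)_a$. As long as $U_{r,b}>0$ for some $b$ with $A_{ab}\ge1$,
$$g_a\ge\gamma\nu\big(2\alpha-\tfrac12-\tfrac32\alpha\big)\ge0 .$$
Once all these entries are empty, $g_a\le0$. By (R), both gates end the phase at $\gamma^{j+1}[(A\xi^j)_a]^+$. This proves (13).

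*Output.* Consider the unit that realizes the first entry of $U_0$. In case (yes), (13) with $j=3\cdot2^m$ shows that this unit is on, with constant output, at all times $t\ge T$. In case (no), the entry is zero at the endpoints of every phase. It is also monotone within each phase: it is nonincreasing when its bank is not receiving, and $g_1\ge0$ when it is, because the first row of $A$ is nonnegative. So the unit is never on. The same reduction thus serves all three problems. ■

### E. Approximate prediction

The preceding proof stores information in outputs that can be doubly exponentially small. The next result shows that this is unavoidable unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

**Theorem 6.4:** *(Approximate prediction):* With linear costs, APPROXIMATE is solvable in polynomial space. It is PSPACE-hard for connected, weighted, undirected graphs in which every unit has limits $[0,1]$.

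*Proof:* Let $\mathcal A=\mathsf L\partial f^\epsilon$. Its resolvents are everywhere defined by Kakutani's fixed point theorem, and they are nonexpansive by (1). A resolvent can be evaluated in polynomial space by trying the $5^n$ positions of the units relative to their limits, each of which gives a linear feasibility problem. Apply (2) with $a=\mathsf Lc$ and $K\ge(4T\|\mathsf Lc\|_1/\delta)^2$, rounding each iterate with error at most $\delta/(2K)$. The total error is at most $\delta$. Only a counter and one iterate need to be stored.

For hardness we start from the clock, with $T=2^{m+2}$, and introduce a sampling gate. Let $g$ be available with $|g|\le\Lambda/2$. Let $\mathsf S_h[g]$ be a gate with input $g+\Lambda(2\chi_2^h-1)$ and initial value $0$. Divide $[0,T]$ into blocks of length $4h$. At the end of each block,
$$\mathsf S_h[g]=\Big[\int_{\text{second half of the block}}g\Big]^+\le h\Lambda. \tag{14}$$
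Indeed, by induction the gate starts the block at no more than $h\Lambda$, so it is empty at the midpoint. Its input is then positive for a quarter of the block and negative for a quarter, and (R) applies.

Consider a formula $Q_1x_1\cdots Q_mx_m\,\psi$ with $\psi$ in 3-CNF. Represent $x_j$ by the available function $\chi_2^h+\chi_3^h$ with $h=T/2^{j+1}$. The blocks of length $4$ then list all truth assignments. For each clause, let $\tau(t)$ be its number of true literals, and add the gate $\mathsf S_1[(1-\tau)/2]$. Let $u_m$ be the sum of these gates. By (14), at the end of each block of length $4$, $u_m$ is the number of clauses violated by the corresponding assignment.

For $j=m,\dots,1$ and $h=T/2^{j+1}$, set
$$u_{j-1}=\begin{cases}u_j+\mathsf S_h[-\dot u_j]&\text{if }Q_j=\forall,\\ u_j-\mathsf S_h[\dot u_j]&\text{if }Q_j=\exists.\end{cases}$$
The two halves of a block of length $4h$ correspond to $x_j=0$ and $x_j=1$. By (14), the value of $u_{j-1}$ at the end of the block is the maximum, respectively the minimum, of the values of $u_j$ at the ends of the two halves. Hence $u_0(T)$ is a nonnegative integer that vanishes exactly when the formula is true.

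The bound on $|\dot u_j|$ grows by a factor of $4$ per level, and all gates are constant after time $2T$. So the data and the length bound have polynomial size. Apply Proposition 6.2 with $\delta=1/8$. Since $u_0$ is a sum of gates with coefficients $\pm1$, knowing $P(T)$ with error at most $\frac18\min_is_i$ determines $u_0(T)$ within $\frac14$. ■

**Remark 6.5:** *(Strongly convex costs):* Add $\kappa P_i^2/2$ to every cost in these instances, and choose $\epsilon$ as in [1] so that trajectories remain feasible. This adds the term $-\kappa\mathsf LP$ to (4). By Lemma 2.1, $P(T)$ changes by at most $\kappa nT\|\mathsf L\|_1$. Taking $\kappa>0$ small, with polynomially many bits, shows that APPROXIMATE is also PSPACE-hard for strongly convex quadratic costs. •

## VII. Example

We illustrate the mechanism of Section V with an exact computation. Take the complete graph on four units with weights $1/4$, costs $c=(4,1,2,9)$, lower limits $0$, and upper limits $(1,3,20,20)$. On each segment, $\mu$ is the mean cost of the moving units, and a moving unit has velocity $\mu-c_i$.

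| $t_k$ | $P(t_k)$ | $J^k$ | $\mu$ | Total cost |
|---|---|---|---|---|
| 0 | $(0,0,0,16)$ | $\{2,3,4\}$ | $4$ | 144 |
| 1 | $(0,3,2,11)$ | $\{1,3,4\}$ | $5$ | 106 |
| 2 | $(1,3,5,7)$ | $\{3,4\}$ | $11/2$ | 80 |
| 4 | $(1,3,12,0)$ | $\{1,3\}$ | $3$ | 31 |
| 5 | $(0,3,13,0)$ | none | – | 29 |

Unit 1 is off both initially and at the optimizer, but it runs at full output in between. Units 2 and 4 play the role of a pair in Lemma 5.1. The cheap one saturates first, and the mean price stays high until the expensive one is empty.

## VIII. Conclusions

We have analyzed the transient of the Laplacian-nonsmooth-gradient dynamics with linear costs. On strongly connected, weight-balanced digraphs it terminates after fewer than $2^n$ segments. The number is polynomial on undirected paths and can be exponential on the complete graph. Exact prediction is EXPTIME-complete, and approximate prediction with a binary tolerance is complete for polynomial space. Both hold already for weighted undirected graphs with identical limits.

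These are worst-case results. The hard instances use weights and cost differences whose ratios are exponentially large, although they have polynomially many bits. We have not proved hardness for unit weights or for a fixed tolerance, and the exact growth rate of the number of segments remains open. Other open questions are the behavior under random perturbations of the data and the characterization of the graphs that, like paths, admit a polynomial bound.
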